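# Existence of observers for classes of differential-algebraic systems with Lipschitz or monotone nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which linear parts a differential-algebraic system has an observer for every choice of its nonlinearities. An observer must track the state exactly after correct initialization. The nonlinearities are locally Lipschitz, may depend on the input, and obey strict bounds, for instance of Lipschitz or monotonicity type. We give a condition on a chain of Wong limits which is sufficient for systems of any shape and index. It is also necessary for complex systems, for real systems with one nonlinearity, and for real systems which are not overdetermined. For square systems it says that every linear member of the class is regular and has no differentiating channel on a feedback cycle. For overdetermined real systems with arbitrarily many nonlinearities the question is undecidable, even if these are scalar and strictly increasing.

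## 1 Introduction

Differential-algebraic equations (DAEs) model circuits, constrained mechanical systems and systems with unknown inputs, see [13]. Observer designs for them usually start from a copy of the plant. For an ordinary differential equation with Lipschitz right-hand side, a correctly initialized copy follows the plant by the Picard–Lindelöf theorem. For a DAE this can fail, since the constraints may invert or differentiate the nonlinearities.

Observers for linear DAEs are characterized in [3]. Sufficient conditions in the form of matrix inequalities are given in [1, 14] for Lipschitz nonlinearities and in [12] for monotone ones. Berger and Lanza [2] combine both types and restrict the inequality to a Wong limit. They distinguish *state estimators*, whose error decays, from *observers*, whose error remains zero after correct initialization. They obtain the second property under an index-one condition and the hypotheses of a global implicit function theorem.

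Their distinction leads to a question which does not involve stability: *for which linear parts does an observer exist for all nonlinearities of the prescribed types?* We study it for $N$ locally Lipschitz, possibly input-dependent nonlinearities with strict bounds. Let $n$, $l$ and $p$ be the numbers of states, equations and outputs.

- A *chain condition* on Wong limits is always sufficient (Theorem 4.1).
- It is necessary for complex systems, for $N=1$, and for $l+p\le n$ (Theorems 5.2 and 5.3). For $l+p=n$ it becomes a graph criterion. In all these cases, if every system of the class has a state estimator, then every system has an asymptotic observer.
- For real systems with $l+p>n$ and arbitrary $N$, no algorithm answers the question (Theorem 6.1).

The chain condition ceases to be necessary already for real systems with $N=2$ and $l+p=n+1$. We leave open whether the overdetermined real case with $N=2$ has some other decidable criterion.

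Sections 2 and 3 introduce the system class and the chain condition. Sufficiency, necessity and undecidability are proved in Sections 4, 5 and 6. Section 7 contains examples, among them a passive circuit with two smooth solutions. Related work is discussed in Section 8 and computation in Section 9.

### 1.1 Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbb K$ | $\mathbb R$ or $\mathbb C$ |
| $\underline N$ | $\{1,\dots,N\}$ |
| $\partial$ | $\mathrm d/\mathrm dt$ |
| $\deg G$ | for a rational matrix $G\neq0$, the integer $d$ for which $s^{-d}G(s)$ has a finite nonzero limit at $\infty$ |
| proper, strictly proper, improper | $\deg G\le0$, $\deg G<0$, $\deg G>0$, where $\deg0=-\infty$ |
| $\mathbf 1$, $v^+$, $v<w$ | the vector of ones, componentwise positive part, componentwise strict inequality |

## 2 Preliminaries

We consider systems

$$
\tfrac{\mathrm d}{\mathrm dt}Ex=Ax+\sum_{i=1}^N B_i f_i(F_ix,u,y),\qquad y=Cx+h(u), \tag{1}
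$$

with $E,A\in\mathbb K^{l\times n}$, $B_i\in\mathbb K^{l\times q_i}$, $F_i\in\mathbb K^{n_i\times n}$, $C\in\mathbb K^{p\times n}$ and continuous $f_i,h$. The input takes values in $\mathbb R^m$, $m\ge1$. As in [2], a *solution* is a continuous triple $(x,u,y)$ on an open interval which satisfies (1) with $x\in\mathcal C^1$. Complex nonlinearities need not be holomorphic.

**Definition 2.1.** Let $\mathcal D_i\subseteq\mathbb K^{q_i\times n_i}$ be nonempty and open. We call $f_i$ *admissible* if for every compact set of arguments there is a compact $\mathcal D_i'\subset\mathcal D_i$ such that, on this set,

$$
f_i(w,u,y)-f_i(w',u,y)\in\{\Delta(w-w')\mid\Delta\in\mathcal D_i'\}.
$$

The *class* $\Sigma$ consists of all systems (1) with the given matrices and admissible $f_1,\dots,f_N$. We set

$$
K_i:=\{(w,\Delta w)\mid w\in\mathbb K^{n_i},\ \Delta\in\mathcal D_i\}.
$$

**Remark 2.2.** The two types of nonlinearity in [2] correspond to the forms

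$$
Q_L(w,\phi)=\|w\|^2-\|\phi\|^2,\qquad Q_M(w,\phi)=2\operatorname{Re}w^*\Theta\phi-\mu\|w\|^2 .
$$

For either form $Q$, let $\mathcal D$ be the set of matrices on whose graph $Q$ is positive definite, and assume $\mathcal D\ne\emptyset$. Since $Q(0,\phi)\le0$, these graphs are exactly the maximal positive subspaces of $Q$. Hence $K=\{Q>0\}\cup\{0\}$. By compactness, $f$ is admissible if and only if its increments $v=(w-w',f(w)-f(w'))$ satisfy $Q(v)\ge\varepsilon\|v\|^2$ on each compact set, for some $\varepsilon>0$.

Thus the Lipschitz nonlinearity of [2] is admissible after $F$ is multiplied by any factor greater than one. The monotone one, if locally Lipschitz as in [2, Thm. 5.1], is admissible after any decrease of $\mu$.

**Definition 2.3** (cf. [2, Defs. 2.2, 2.3]). A system

$$
\tfrac{\mathrm d}{\mathrm dt}E_ox_o=f_o(x_o,u,y),\qquad z=h_o(x_o,u,y)\in\mathbb K^n,
$$

is an *acceptor* for (1) if it has a solution on $I$ whenever $(x,u,y)$ solves (1) on $I$. An acceptor is

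a) an *observer* if, for every such $(x,u,y)$ and $t_0\in I$, it has a solution on $I$ with $Ez(t_0)=Ex(t_0)$, and every such solution satisfies $z=x$ on $I$;

b) a *state estimator* if $z(t)-x(t)\to0$ as $t\to\infty$ for all solutions with $\sup I=\infty$;

c) an *asymptotic observer* if both hold.

The existence clause in a) is our addition. It excludes acceptors which qualify only because they can never be initialized correctly. All observer candidates of [2] satisfy it. The simplest of them has no innovations and consists of the equations (1) with $z$ in place of $x$. We call it the *system copy*.

An *error* of (1) is a difference $e=z-x$, where $(x,u,y)$ and $(z,u,y)$ solve (1) on the same interval.

**Lemma 2.4.** *System (1) has an observer if and only if every error with $Ee(t_0)=0$ for some $t_0$ vanishes. It has a state estimator if and only if every error defined up to $+\infty$ tends to zero. In either case the system copy is one.*

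*Proof.* If the condition on errors holds, the copy has the required property. Conversely, let $x,\tilde x$ belong to the same $(u,y)$. If $Ex(t_0)=E\tilde x(t_0)$, a correctly initialized observer output equals both $x$ and $\tilde x$. The output of a state estimator is asymptotic to both. ∎

## 3 Error dynamics and the chain condition

For an error $e$ put $\phi_i=f_i(F_iz,u,y)-f_i(F_ix,u,y)$ and $\zeta=(e,\phi_1,\dots,\phi_N)$. With $B=[B_1,\dots,B_N]$ we have

$$
\tfrac{\mathrm d}{\mathrm dt}\mathcal E\zeta=\mathcal A\zeta,\qquad
\mathcal E=\begin{bmatrix}E&0\\0&0\end{bmatrix},\quad
\mathcal A=\begin{bmatrix}A&B\\C&0\end{bmatrix}, \tag{2}
$$

and $\Pi_i\zeta:=(F_ie,\phi_i)\in K_i$. For $S\subseteq\underline N$ we write $\Pi_S=(\Pi_i)_{i\in S}$ and $K_S=\prod_{i\in S}K_i$.

We call a solution $\zeta\in\mathcal C^\infty(\mathbb R)$ of (2) *branching* if it vanishes for $t\le0$, is unbounded, and satisfies

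$$
\|\phi_i-\Delta_iF_ie\|\le\varepsilon_i\|F_ie\|\quad\text{on }\mathbb R,\qquad i\in\underline N, \tag{3}
$$

where the closed ball with centre $\Delta_i$ and radius $\varepsilon_i$ (in the spectral norm) lies in $\mathcal D_i$.

**Lemma 3.1.** *If a branching solution exists, then some system in $\Sigma$ has neither an observer nor a state estimator.*

*Proof.* Let $\psi_i=\phi_i-\Delta_iF_ie$, and let $\operatorname{pr}_r$ be the nearest point projection onto the closed ball of radius $r$ about $0$. Define

$$
f_i(w,u,y)=\Delta_iw+\operatorname{pr}_{\varepsilon_i\|w\|}\psi_i(u_1).
$$

The second term is continuous, and $\varepsilon_i$-Lipschitz in $w$, so $f_i$ is admissible. For $u(t)=(t,0,\dots,0)$ and $y=h(u)$, both $x=0$ and $x=e$ solve (1). By (3), $e$ is unbounded. Now apply Lemma 2.4. ∎

For $Z\subseteq\underline N$ consider the Wong sequences [4] of the pencil $s\mathcal E-\mathcal A$ with the rows $\Pi_Z$ appended:

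$$
\mathcal V_Z^{k+1}=\ker\Pi_Z\cap\mathcal A^{-1}(\mathcal E\mathcal V_Z^k),\qquad
\mathcal W_Z^{k+1}=\mathcal E^{-1}\big(\mathcal A(\mathcal W_Z^k\cap\ker\Pi_Z)\big).
$$

Here $\mathcal V_Z^0$ is the whole space and $\mathcal W_Z^0=\{0\}$. The sequences are nested and terminate at limits $\mathcal V_Z^*$ and $\mathcal W_Z^*\supseteq\ker\mathcal E$. The first limit is the largest subspace $\mathcal V\subseteq\ker\Pi_Z$ with $\mathcal A\mathcal V\subseteq\mathcal E\mathcal V$. For $S\subseteq\underline N\setminus Z$ we set

$$
\mathcal L(Z,S):=\Pi_S\big(\mathcal V_Z^*\cap\mathcal W_{Z\cup S}^*\big).
$$

This is the space of high-frequency directions in the channels $S$ once the channels $Z$ vanish, as the next lemma shows. Let $\mathcal P_Z$ be the set of polynomial vectors $g$ with $(s\mathcal E-\mathcal A)g=0$ and $\Pi_Zg=0$.

**Lemma 3.2.** *$\mathcal L(Z,S)$ is the set of all finite limits $\lim_{s\to\infty}s^{-d}\Pi_Sg(s)$ with $g\in\mathcal P_Z$ and $d\in\mathbb N_0$.*

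*Proof.* Let $\zeta_0\in\mathcal V_Z^*\cap\mathcal W^*_{Z\cup S}$. There are $\zeta_1,\dots,\zeta_k\in\ker\Pi_{Z\cup S}$ with $\mathcal E\zeta_{j-1}=\mathcal A\zeta_j$ and $\zeta_k=0$. There is also an endomorphism $M$ of $\mathcal V_Z^*$ with $\mathcal A=\mathcal EM$ on $\mathcal V_Z^*$. The pencil maps $s(s-M)^{-1}\zeta_0$ to $s\mathcal E\zeta_0$, and it maps $\sum_{j\ge1}s^j\zeta_j$ to $-s\mathcal E\zeta_0$. Hence

$$
g(s)=\det(s-M)\Big(s(s-M)^{-1}\zeta_0+\sum_{j=1}^ks^j\zeta_j\Big)
$$

lies in $\mathcal P_Z$. It gives the limit $\Pi_S\zeta_0$ for $d=\dim\mathcal V_Z^*$.

Conversely, the coefficients of $g\in\mathcal P_Z$ satisfy $\mathcal Eg_{j-1}=\mathcal Ag_j$, so they lie in $\mathcal V_Z^*$. If the limit exists, then $\Pi_{Z\cup S}g_j=0$ for $j>d$. Downward induction gives $g_d\in\mathcal W^*_{Z\cup S}$, and the limit is $\Pi_Sg_d$. ∎

**Definition 3.3.** A nonempty set $S\subseteq\underline N\setminus Z$ is *rigid over $Z$* if $\mathcal L(Z,S)\cap K_S=\{0\}$. The class $\Sigma$ satisfies the *chain condition* if

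- **(C1)** the matrix with block rows $sE-A,\ C,\ F_1,\dots,F_N$ has rank $n$ over $\mathbb K(s)$;
- **(C2)** $\underline N$ has a partition $S_1,\dots,S_r$ in which each $S_k$ is rigid over $S_1\cup\dots\cup S_{k-1}$.

**Lemma 3.4.** *If (C2) fails, then there are $Z\subsetneq\underline N$, a partition $T_1,\dots,T_R$ of $\underline N\setminus Z$, matrices $\Delta_i\in\mathcal D_i$, vectors $a_i\neq0$, and $g_k\in\mathcal P_Z$, $d_k\in\mathbb N_0$ such that*

$$
\lim_{s\to\infty}s^{-d_k}\Pi_ig_k(s)=\begin{cases}(a_i,\Delta_ia_i),&i\in T_k,\\ 0,&i\in T_{k+1}\cup\dots\cup T_R.\end{cases} \tag{4}
$$

*Proof.* Starting from $\emptyset$, adjoin rigid sets as long as possible. This ends at a set $Z\ne\underline N$ over which no set is rigid. For $S=\underline N\setminus Z$ choose a nonzero vector in $\mathcal L(Z,S)\cap K_S$, and let $T_1$ be the set of its nonzero blocks. Repeat with $S\setminus T_1$, and so on. Lemma 3.2 provides the $g_k$. For $i\in Z$ take any $\Delta_i\in\mathcal D_i$. ∎

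## 4 A sufficient condition for observers

**Theorem 4.1.** *If $\Sigma$ satisfies the chain condition, then every system in $\Sigma$ has an observer.*

*Proof.* Let $e$ be an error on $I$ with $Ee(t_0)=0$. Suppose that $\Pi_Z\zeta=0$ on $I$ and that $S$ is rigid over $Z$. We show that $\Pi_S\zeta=0$ on $I$.

If $\zeta$ takes values in $\mathcal V_Z^k$, then $\mathcal A\zeta=\partial\mathcal E\zeta$ takes values in $\mathcal E\mathcal V_Z^k$. By induction, as in [2, Rem. 2.5], $\zeta$ takes values in $\mathcal V_Z^*$.

Put $\mathcal T=\mathcal V_Z^*\cap\mathcal W^*_{Z\cup S}$ and choose a matrix $P$ with $\ker P=\mathcal E\mathcal T$. Let $v\in\mathcal V_Z^*$ satisfy $P\mathcal Ev=0$. Then $v\in\mathcal T+\ker\mathcal E\subseteq\mathcal W^*_{Z\cup S}$, so $v\in\mathcal T$. Suppose that also $\Pi_Sv=0$, and write $\mathcal Av=\mathcal Ev'$ with $v'\in\mathcal V_Z^*$. The recursion for $\mathcal W_{Z\cup S}^k$ gives $v'\in\mathcal T$, hence $P\mathcal Av=0$.

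These two inclusions of kernels yield a constant $c$ such that, for all $v\in\mathcal V_Z^*$,

$$
\operatorname{dist}\big(\Pi_Sv,\mathcal L(Z,S)\big)\le c\|P\mathcal Ev\|,\qquad
\|P\mathcal Av\|\le c\big(\|P\mathcal Ev\|+\|\Pi_Sv\|\big). \tag{5}
$$

On a compact subinterval containing $t_0$, admissibility confines $\Pi_S\zeta$ to a closed cone contained in $K_S$. This cone meets $\mathcal L(Z,S)$ only in $0$. On it, the norm is therefore bounded by a multiple of the distance to $\mathcal L(Z,S)$. For $\xi=P\mathcal E\zeta$, (5) now gives

$$
\|\Pi_S\zeta\|\le c'\|\xi\|,\qquad \|\dot\xi\|\le c''\|\xi\|.
$$

Since $\xi(t_0)=0$, Gronwall's lemma, applied in both time directions, yields $\xi=0$. Hence $\Pi_S\zeta=0$.

By (C2) and induction, $\zeta$ takes values in $\mathcal V:=\mathcal V^*_{\underline N}$. The map $\mathcal E$ is injective on $\mathcal V$. Otherwise $\lambda\mathcal E-\mathcal A:\mathcal V\to\mathcal E\mathcal V$ would have a kernel for every $\lambda$, contrary to (C1). Thus $\|\partial\mathcal E\zeta\|\le c\|\mathcal E\zeta\|$, and Gronwall's lemma gives $\zeta=0$. Lemma 2.4 completes the proof. ∎

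## 5 Necessary conditions for observers

We construct branching solutions by superposing oscillations of rapidly increasing frequency, an idea borrowed from convex integration [10].

Every nonzero polynomial in $\partial$ is bijective on the smooth functions which vanish for $t\le0$. Hence rational functions $g$ act on them as operators $g(\partial)$, and strictly proper ones act by causal convolution. For $\sigma\ge1$ and $t>0$ let

$$
\omega(t)=\exp(\sigma t-1/t),\qquad \rho(t)=\dot\omega(t)/\omega(t)=\sigma+t^{-2}.
$$

The functions below which carry the factor $\omega$ are flat at $0$ and are extended by zero. All $O$-estimates are uniform in $t>0$ and in large $\sigma$. Since $\rho\ge\sigma$, negative powers of $\rho$ are uniformly small for large $\sigma$.

**Lemma 5.1.** *Let $g$ be rational, $a\in\mathbb R$, $M\ge2$ and $\dot\theta=\rho^M$.*

a) *If $g$ is proper and $\chi=O(\rho^a\omega)$, then $g(\partial)\chi=g(\infty)\chi+O(\rho^{a-1}\omega)$.*

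b) *If $s^{-d}g(s)\to g_\infty$ with $d\in\mathbb Z$, then $g(\partial)(\rho^a\omega)=\rho^{a+d}\omega\,\big(g_\infty+O(\rho^{-1/2})\big)$.*

c) *If moreover $d\ge0$, then $g(\partial)(\rho^a\omega \mathrm e^{\pm \mathrm i\theta})=(\pm \mathrm i\rho^M)^d\rho^a\omega \mathrm e^{\pm \mathrm i\theta}\big(g_\infty+O(\rho^{-1})\big)$.*

d) *If $g$ is strictly proper and $\beta$ is smooth and periodic with mean zero, then $g(\partial)(\rho^a\omega\beta(\theta))=O(\rho^{a-M}\omega)$.*

*Proof.* We have $\rho^{(k)}=O(\rho^{1+k/2})$. In the Leibniz rule, a derivative which falls on a power or a derivative of $\rho$ therefore costs a factor $O(\rho^{1/2})$. One which falls on $\omega$ gives the factor $\rho$, and one which falls on $\mathrm e^{\pm\mathrm i\theta}$ gives $\pm\mathrm i\rho^M$. This proves b) and c) for polynomials.

The convolution kernel of $g-g(\infty)$ is bounded by some $c\,\mathrm e^{\gamma t}$. For large $\sigma$ we have

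$$
\partial(\mathrm e^{-\gamma t}\rho^{a-1}\omega)\ge\tfrac12\mathrm e^{-\gamma t}\rho^a\omega .
$$

Integration gives a). Then c) follows by splitting off the polynomial part of $g$.

For $k>0$ write $\rho^a\omega=\partial^k(\rho^{a-k}\omega)+O(\rho^{a-1/2}\omega)$ and apply a) with $g=1/s$ to the remainder $k$ times. This proves b) for $g=s^{-k}$. The general case follows from $g=(s^{-d}g)s^d$ and a).

Finally, if $\tilde\beta$ is a periodic primitive of $\beta$, then

$$
\rho^a\omega\beta(\theta)=\partial\big(\rho^{a-M}\omega\tilde\beta(\theta)\big)+O(\rho^{a-M+1}\omega).
$$

Applying a) to $sg(s)$ and to $g$ gives d). ∎

**Theorem 5.2.** *Let $\mathbb K=\mathbb C$ or $N=1$. Then every system in $\Sigma$ has an observer if and only if the chain condition holds. If it fails, some system in $\Sigma$ has neither an observer nor a state estimator.*

*Proof.* By Theorem 4.1 and Lemma 3.1 it suffices to find a branching solution when the chain condition fails. If (C1) fails, take $\zeta=g(\partial)\omega$ with $0\ne g\in\mathcal P_{\underline N}$. If (C2) fails, use the data of Lemma 3.4.

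If $R=1$, which covers $N=1$, take $\zeta=g_1(\partial)\omega$. By (4) and Lemma 5.1 b), it is unbounded and satisfies (3) for large $\sigma$. For $i\in Z$ both sides of (3) vanish.

Now let $\mathbb K=\mathbb C$. For $k=R,R-1,\dots,1$ define

$$
\zeta^k=g_k(\partial)\big(\rho^{\,b_k-M_kd_k}\omega\,\mathrm e^{\mathrm i\theta_k}\big),\qquad \dot\theta_k=\rho^{M_k},\quad M_k=b_k+1 .
$$

Here $b_k\ge1$ is chosen so large that $\zeta^j=O(\rho^{b_k-1}\omega)$ for all $j>k$. The sum $\zeta=\sum_k\zeta^k$ solves (2), and $\Pi_Z\zeta=0$.

Let $i\in T_k$. For $j<k$ we have $\deg\Pi_ig_j<d_j$ by (4), so Lemma 5.1 c) gives $\Pi_i\zeta^j=O(\rho^{b_j-M_j}\omega)=O(\rho^{-1}\omega)$. The term $\zeta^k$ therefore dominates in this channel:

$$
\Pi_i\zeta=\mathrm i^{d_k}\mathrm e^{\mathrm i\theta_k}\rho^{b_k}\omega\,\big((a_i,\Delta_ia_i)+O(\rho^{-1})\big).
$$

Since $a_i\ne0$, the solution $\zeta$ is branching for large $\sigma$. ∎

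A real oscillation passes through zero and cannot dominate at all times. For square systems we overcome this by switching the nonlinearities off near such zeros.

For $\Delta=(\Delta_1,\dots,\Delta_N)\in\prod_i\mathcal D_i$ put

$$
P_\Delta(s)=\begin{bmatrix}sE-A-\sum_iB_i\Delta_iF_i\\ C\end{bmatrix},\qquad
G_{ij}(s)=F_iP_\Delta(s)^{-1}\begin{bmatrix}B_j\\0\end{bmatrix},
$$

the latter provided that $P_\Delta$ is regular. Let $\Gamma_\Delta$ be the directed graph on $\underline N$ with an edge $j\to i$ of degree $\deg G_{ij}$ whenever $G_{ij}\ne0$. Loops count as cycles.

**Theorem 5.3.** *Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $l+p\le n$. The following are equivalent.*

(i) *Every system in $\Sigma$ has an observer.*

(ii) *The chain condition holds.*

(iii) *We have $l+p=n$, and for every $\Delta\in\prod_i\mathcal D_i$ the pencil $P_\Delta$ is regular and no cycle of $\Gamma_\Delta$ contains an improper edge.*

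*If these conditions fail, some system in $\Sigma$ has neither an observer nor a state estimator.*

*Proof.* Theorem 4.1 gives (ii) ⇒ (i).

*Step 1: (iii) implies (ii).* Regularity of $P_\Delta$ gives (C1). Suppose that (C2) fails, and take the data of Lemma 3.4. In the subgraph of $\Gamma_\Delta$ on $\underline N\setminus Z$, choose a strongly connected component $S$ which receives no edge from another component. By (iii), $G_{ij}$ is proper for $i,j\in S$.

Let $k$ be minimal with $T_k\cap S\neq\emptyset$. Write $g_k=(e,\phi_1,\dots,\phi_N)$ and $\psi_j=\phi_j-\Delta_jF_je$. Since $\psi_j=0$ for $j\in Z$,

$$
F_ie=\sum_{j\in S}G_{ij}\psi_j,\qquad i\in S.
$$

By (4), $s^{-d_k}\psi_j\to0$ for all $j\in S$. Hence $a_i=0$ for $i\in T_k\cap S$, a contradiction.

It remains to construct a branching solution when (iii) fails. If $P_\Delta g=0$ for a polynomial vector $g\ne0$, take $e=g(\partial)\omega$ and $\phi_i=\Delta_iF_ie$. This covers $l+p<n$. So assume that $P_\Delta$ is regular and that some cycle contains an improper edge.

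*Step 2: reduction to scalar functions.* Among such cycles choose one with the fewest vertices. Label it $1\to2\to\dots\to\kappa\to1$ with $\kappa\to1$ improper. For every such labelling and $i,j\le\kappa$, minimality gives

$$
G_{ij}=0\ \text{ if } i>j+1,\qquad G_{ij}\text{ is proper if } i\le j\text{ and }(i,j)\ne(1,\kappa). \tag{6}
$$

At each vertex $i$ of the cycle select one coordinate of $\mathbb K^{q_i}$ and one of $\mathbb K^{n_i}$. Let $g_{ij}$ be the corresponding entry of $G_{ij}$. We select so that $\deg g_{ij}=\deg G_{ij}$ on the edges of the cycle.

Given smooth scalar functions $\chi_1,\dots,\chi_\kappa$ vanishing for $t\le0$, let $\psi_j$ have $\chi_j$ as its selected coordinate. All other entries of $\psi_1,\dots,\psi_N$ are zero. Then

$$
e=P_\Delta(\partial)^{-1}\begin{bmatrix}B\\0\end{bmatrix}\psi,\qquad \phi_i=\Delta_iF_ie+\psi_i
$$

solves (2), and the selected coordinate of $F_ie$ is $v_i=\sum_jg_{ij}(\partial)\chi_j$. Given $\varepsilon>0$, it suffices to find an unbounded $(\chi_1,\dots,\chi_\kappa)$ with

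$$
|\chi_i|\le\varepsilon|v_i|,\qquad i=1,\dots,\kappa. \tag{7}
$$

*Step 3: the cycle has no strictly proper edge.* Take $\chi_j=\eta^j\omega$ with $\eta>0$. Then $v_i=h_i(\partial)\omega$, where $h_i=\sum_j\eta^jg_{ij}$. By (6), $h_1$ is improper. For $i\ge2$, either $h_i$ is improper or

$$
h_i(\infty)=\eta^{i-1}g_{i,i-1}(\infty)+\sum_{j\ge i}\eta^jg_{ij}(\infty),\qquad g_{i,i-1}(\infty)\neq0 .
$$

In the second case $|h_i(\infty)|\ge2\eta^i/\varepsilon$ for small $\eta$. Lemma 5.1 b) gives (7) for large $\sigma$.

*Step 4: the cycle has a strictly proper edge.* Go backwards from this edge, and use the first improper edge encountered as $\kappa\to1$. Then there is $r<\kappa$ such that $g_{r+1,r}$ is strictly proper and $\deg g_{i+1,i}=0$ for $i<r$.

Let $d=\deg g_{1\kappa}\ge1$, and choose an integer $H\ge1$ with $\deg g_{i+1,i}\ge1-H$ for all $i<\kappa$. Put

$$
\alpha_j=\rho^{H(\kappa-j)}\omega,\qquad M=H\kappa,\qquad\dot\theta=\rho^M.
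$$

Choose nonzero smooth $2\pi$-periodic functions $\beta_1,\dots,\beta_r$ with values in $[0,1]$ such that $\cos(\,\cdot\,+d\pi/2)\ge\frac12$ on $\operatorname{supp}\beta_1$ and $\beta_{j-1}=1$ on $\operatorname{supp}\beta_j$. Define

$$
\chi_j=\alpha_j\beta_j(\theta)\ \ (j\le r),\qquad \chi_j=\alpha_j\ \ (r<j<\kappa),\qquad \chi_\kappa=\omega\cos\theta .
$$

Then $|\chi_j|\le\alpha_j$. By (6) and Lemma 5.1 a),

$$
v_1=g_{1\kappa}(\partial)\chi_\kappa+O(\alpha_1),\qquad v_i=g_{i,i-1}(\partial)\chi_{i-1}+O(\alpha_i)\quad(i\ge2).
$$

We claim that, wherever $\chi_i\ne0$, the first term of $v_i$ has modulus at least $c\rho\alpha_i$, with $c>0$ independent of $t$ and of large $\sigma$.

- For $i=1$ it equals $\rho^{Md}\omega\,\big(c_0\cos(\theta+d\pi/2)+O(\rho^{-1})\big)$ with $c_0\neq0$, by Lemma 5.1 c). The claim follows from the choice of $\beta_1$ and $M$.
- For $2\le i\le r$ we have $\chi_{i-1}=\alpha_{i-1}$ wherever $\chi_i\ne0$. There the term equals $\alpha_{i-1}\big(g_{i,i-1}(\infty)+O(\rho^{-1})\big)$ by Lemma 5.1 a), and $g_{i,i-1}(\infty)\neq0$.
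- For $i>r+1$, Lemma 5.1 b) gives the lower bound $c\rho^{1-H}\alpha_{i-1}=c\rho\alpha_i$.
- For $i=r+1$, Lemma 5.1 d) allows us to replace $\beta_r$ by its positive mean, at the cost of $O(\rho^{-M}\alpha_r)=O(\alpha_{r+1})$. Then the previous bound applies.

Hence (7) holds for large $\sigma$. ∎

**Corollary 5.4.** *Let $\mathbb K=\mathbb C$, or $N=1$, or $l+p\le n$. If every system in $\Sigma$ has a state estimator, then every system in $\Sigma$ has an asymptotic observer.*

*Proof.* The chain condition holds by Theorems 5.2 and 5.3. By Theorem 4.1 and Lemma 2.4, the system copy has both properties. ∎

**Remark 5.5.**

1. The corollary is false for a single system. The system $\dot x_1=-x_1$, $0=\max\{0,|x_2|-|x_1|\}$ without outputs has a state estimator but no observer.
2. In both theorems the radii $\varepsilon_i$ may be arbitrarily small. The counterexamples are thus arbitrarily small Lipschitz perturbations of a linear member of $\Sigma$.
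3. Condition (iii) does not refer to the total degree of a cycle. No number of integrations on its other edges compensates for one differentiation.

## 6 Undecidability for overdetermined real systems

We use the undecidability of the emptiness problem for probabilistic automata [15], see also [5]. Its data are rational column-stochastic matrices $M_1,\dots,M_J\in\mathbb Q^{d\times d}$, a rational probability vector $\alpha$, a vector $\nu\in\{0,1\}^d$ and a rational $\lambda\in(0,1)$. No algorithm decides whether

$$
\nu^\top P\alpha>\lambda\quad\text{for some (possibly empty) product $P$ of } M_1,\dots,M_J. \tag{8}
$$

**Theorem 6.1.** *Let $\mathbb K=\mathbb R$, $p=0$, $n_i=q_i=1$ and $\mathcal D_i=(0,\infty)$ for all $i$. No algorithm decides, given $N$ and rational matrices $E,A,B_i,F_i$, whether every system in $\Sigma$ has an observer.*

*Proof.* Following [5], put $M_0=\lambda^{-1}\alpha\nu^\top$. We construct a class in which every system has an observer if and only if (8) is false.

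*Step 1: the class.* For linear forms $a,a_1,\dots,a_k$ in the state we use algebraic equations of two kinds, with new nonlinearities at each occurrence:

$$
a=f(a_1,u)-\tilde f(a_1,u),\qquad\qquad a=\sum_{j=1}^kf_j(a_j,u). \tag{9}
$$

We abbreviate the first by $a\preceq a_1$. Along an error, it forces $a=0$ wherever $a_1=0$. The second forces some $a_j$ to have the sign of $a$ wherever $a\ne0$.

Any statement built from strict homogeneous linear inequalities by "and" and "or" is a conjunction of clauses "$a_1>0$ or … or $a_k>0$". We *impose it relative to $a$* by adding one equation of the second kind for each clause. Errors then satisfy the statement wherever $a>0$.

The state consists of two groups. The first contains scalars $\tau,b,c$ and vectors $\xi,\eta\in\mathbb R^d$. The second contains scalars $\gamma_1,\gamma_2$ and the derivatives $\dot\tau,\dot c,\dot\xi,\dot\eta$. The equations defining these derivatives are the only differential equations. The algebraic equations are as follows.

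- **(U1)** $b,c,\xi,\eta\preceq\tau$ componentwise, and $\tau,\gamma_1,\gamma_2\preceq\dot\tau$.
- **(U2)** $b,c\preceq\gamma_1$, and $c-\tau,\ \xi-\eta\preceq\gamma_2$.
- **(U3)** Relative to $\tau$: $\mathbf 1^\top\xi>0$, $\mathbf 1^\top\eta>0$, and $\eta<M_j\xi+b\mathbf 1$ for some $j\in\{0,\dots,J\}$.
- **(U4)** Relative to $\dot\tau$: if $\gamma_1\gamma_2\ge0$, then $\dot c>0$ and $\dot\eta<0$; if $\gamma_1\gamma_2\le0$, then $\dot c<\dot\tau$ and $\dot\xi<0$.

Statement (U4) has the required form, because $\gamma_1\gamma_2<0$ and $\gamma_1\gamma_2>0$ describe unions of open quadrants. From now on the letters denote the components of an error.

*Step 2: (8) is false.* In a product of $M_0,\dots,M_J$, each stretch between two factors $M_0$ contributes a scalar $\lambda^{-1}\nu^\top P\alpha\le1$. Hence all products have $1$-norm at most $1/\lambda$. Define $V(v)=\sup_M\|Mv^+\|_1$, where $M$ ranges over all products including the empty one. Then $V$ is monotone, and

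$$
V(M_jv)\le V(v),\qquad \|v^+\|_1\le V(v)\le\|v\|_1/\lambda .
$$

Suppose that $e\ne0$ is an error with $Ee(t_0)=0$. Then $\tau(t_0)=0$, and $\tau\not\equiv0$ by (U1). The stated consequences of (9) are invariant under $e\mapsto-e$. They are also invariant under time reversal combined with a sign change of the second group. So we may assume that $\tau(t_1)=0$ and $\tau>0$ on $(t_1,t_2)$. By (U1), $\xi(t_1)=\eta(t_1)=0$, and $\dot\tau$ has no zero on $(t_1,t_2)$. Thus $\dot\tau>0$, and (U3) and (U4) hold there.

Call $t\in(t_1,t_2)$ a *switching time* if $\gamma_1\gamma_2=0$. At such a time $c\in\{0,\tau\}$ and $0<\dot c<\dot\tau$, so $c(c-\tau)$ has a simple zero. Therefore switching times do not accumulate inside $(t_1,t_2)$. Let $t'<t''$ be consecutive ones.

- If $\gamma_1\gamma_2>0$ between them, then $c(t'')>c(t')\ge0$. By (U2), $\gamma_1(t'')\ne0$, so $\gamma_2(t'')=0$. Hence $\xi(t'')=\eta(t'')<\eta(t')$.
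- If $\gamma_1\gamma_2<0$ between them, then $(c-\tau)(t'')<(c-\tau)(t')\le0$. So $\gamma_1(t'')=0$ and $b(t'')=0$. Hence $\xi(t'')<\xi(t')$ and $\eta(t'')<M_j\xi(t'')$ for some $j$.

Thus $\max\{V(\xi),V(\eta)\}$ does not increase from one switching time to the next. It is positive by (U3) and tends to zero as $t\downarrow t_1$. So switching times cannot accumulate at $t_1$ either. Then $\gamma_1\gamma_2$ has constant sign near $t_1$, and $\xi$ or $\eta$ decreases strictly from zero. This contradicts (U3). By Lemma 2.4, every system in the class has an observer.

*Step 3: (8) is true.* Let $P=M_{j_{K-1}}\cdots M_{j_1}$ satisfy (8), put $j_K=0$, and fix $1<\kappa<\nu^\top P\alpha/\lambda$. Define

$$
v_0=\alpha-\varepsilon\mathbf 1,\qquad v_k=M_{j_k}v_{k-1}-\varepsilon\mathbf 1\quad(0<k<K),
$$

and extend to $k\in\mathbb Z$ by $v_{k+K}=\kappa v_k$ and $j_{k+K}=j_k$. For small $\varepsilon>0$ we have $M_0v_{K-1}=\kappa'\alpha$ with $\kappa'>\kappa$. Hence $v_k<M_{j_k}v_{k-1}$ and $\mathbf 1^\top v_k>0$ for all $k$. Let $v_k'<v_k''$ trisect the segment from $v_k$ to $M_{j_k}v_{k-1}$.

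Put $\tau_m=\kappa^{m/(2K)}$ and $\vartheta=\pi K\log\tau/\log\kappa$, so that $\vartheta=m\pi/2$ at $\tau=\tau_m$. Choose smooth functions $c,\xi,\eta$ of $\tau>0$, which are multiplied by $\kappa$ when $\tau$ is, with the following properties.

- We have $c(\tau_{2k})=0$, $c(\tau_{2k+1})=\tau_{2k+1}$, and $\mathrm dc/\mathrm d\tau=\frac12$ near each $\tau_m$.
- On $[\tau_{2k},\tau_{2k+1}]$ we have $\mathrm dc/\mathrm d\tau>0$, and $\eta$ runs affinely from $v_k''$ to $v_k'$.
- On $[\tau_{2k+1},\tau_{2k+2}]$ we have $\mathrm dc/\mathrm d\tau<1$, and $\xi$ runs affinely from $v_k'$ to $v_k$.
- Elsewhere $\xi$ and $\eta$ are interpolated within the half-space $\mathbf 1^\top v>0$.

At $\tau_{2k}$ we have $\eta<M_{j_k}\xi$. So (U3) holds everywhere with $b=\Lambda\tau\sin^2\vartheta$ and $\Lambda$ large. Now insert

$$
\tau=\omega(t),\qquad\gamma_1=\dot\tau\sin\vartheta,\qquad\gamma_2=\dot\tau\cos\vartheta .
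$$

Then (U4) holds for $t>0$. Every component is $\omega$ or $\dot\omega$ times a smooth periodic function of $\log\omega$, so it extends smoothly by zero.

It remains to choose the $\phi_i$. For each relation $a\preceq a_1$ we have $a=\delta a_1$, where $\delta$ is a smooth periodic function of $\log\omega$, possibly divided by $\rho$. This uses that the zeros of sine and cosine are simple. Write $a=(\Lambda+\delta)a_1-\Lambda a_1$ with $\Lambda>\sup|\delta|$.

For each clause, the ratios $\hat a_j=a_j/a$ are smooth and periodic in $\log\omega$, and $\max_j\hat a_j>0$. Hence

$$
a=\sum_j\delta_ja_j,\qquad \delta_j=\frac{\exp(\Lambda\hat a_j)}{\sum_i\hat a_i\exp(\Lambda\hat a_i)},
$$

where the denominator is positive for large $\Lambda$.

All coefficients lie in a compact interval in $(0,\infty)$, so (3) holds. We have constructed a branching solution, and Lemma 3.1 applies. ∎

## 7 Examples

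The first example illustrates the graph criterion.

**Example 7.1.** Let $\mathcal D_1=(0,\infty)$, $\mathcal D_2=(-1,1)$ and

$$
\dot x_1=f_1(x_2,u),\qquad \dot x_2=x_3+f_2(x_3,u),\qquad y=x_1 .
$$

Here $l+p=n=3$, and every $P_\Delta$ is regular. The loops are proper, $G_{12}=0$ and $G_{21}=-s/(\Delta_1(1+\Delta_2))$. The improper edge lies on no cycle, so every system of the class has an observer.

For this description, the matrix inequalities of [2, Thms. 4.1, 4.3, 5.1] are unsolvable whatever the gains. Indeed, the vector with $e=(0,0,1)^\top$, zero innovations and $\phi=0$ lies in the Wong limit used there and satisfies $Ee=0$. Their symmetry condition $\mathcal E^\top\mathcal P=\mathcal P^\top\mathcal E$ then makes their quadratic form nonnegative on it.

Now add a term $x_4$ to the first equation, where $x_4^{(j)}=x_3$ is realized by $j\ge1$ integrators. Then $G_{12}\neq0$, while

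$$
G_{21}=-\frac{s}{\Delta_1(1+\Delta_2)+s^{1-j}}
$$

is still improper. For every $j$, some system of the new class has neither an observer nor a state estimator.

In the next example the obstruction of Theorem 5.3 occurs with time-invariant characteristics.

**Example 7.2.** Connect a voltage source $u$ in series with a memristor and a resistor. With charge $q$, flux $\varphi$ and current $\iota$, the equations are

$$
\dot q=\iota,\qquad\dot\varphi=u-f_2(\iota),\qquad0=\varphi-f_1(q).
$$

For $\mathcal D_1=\mathcal D_2=(0,\infty)$ every linear member is regular, and

$$
(G_{ij})=-\frac1{\Delta_1+\Delta_2}\begin{bmatrix}1&1/s\\ s&1\end{bmatrix}.
$$

The cycle $1\to2\to1$ contains an improper edge.

For an explicit counterexample take $f_1=f_2=f$, with $f(w)=w$ for $w\ge0$ and $f(w)=2w$ for $w\le0$. Two charges $q\le0\le\tilde q$ belong to the same source voltage if

$$
2\dot q+f(\dot q)=\dot{\tilde q}+f(\dot{\tilde q}).
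$$

This reads $3\dot q=2\dot{\tilde q}$ while both increase, and $4\dot q=3\dot{\tilde q}$ while both decrease. It therefore holds along the polygon

$$
(-8,0)\to(0,12)\to(-9,0)
$$

and along its dilates by $(9/8)^k$, $k\in\mathbb Z$, which join up.

Traverse each edge with a fixed monotone smooth profile that is flat at its endpoints. Spend time $k^{-2}$ on the $k$-th dilate for $k<0$, and time $1$ for $k\ge0$. The curve leaves the origin at a finite time, where all its derivatives tend to zero. The resulting voltage $u$ is smooth, since $\dot q$ is flat at its sign changes. Hence this passive circuit has two different $\mathcal C^\infty$ solutions which start from rest under the same $\mathcal C^\infty$ input.

The last example shows that necessity can fail just outside the hypotheses of Theorems 5.2 and 5.3.

**Example 7.3.** Let $\mathcal D_1$ be the open unit ball of $\mathbb R^{2\times1}$, let $\mathcal D_2=(0,\infty)$, and consider

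$$
\dot x_1=x_3,\qquad(\dot x_2,\,x_1)^\top=f_1(x_3,u),\qquad x_2=x_1+f_2(x_1,u).
$$

Here $N=2$ and $l+p=n+1$. Elements of $\mathcal P_\emptyset$ are given by arbitrary polynomials $e_1,e_2$, with

$$
\Pi_1g=(se_1;\ se_2,e_1),\qquad\Pi_2g=(e_1;\ e_2-e_1).
$$

The choice $(e_1,e_2)=(1,0)$ shows that neither $\{1\}$ nor $\{1,2\}$ is rigid over $\emptyset$. The choice $(1,2)$ shows the same for $\{2\}$. So the chain condition fails.

Nevertheless every system of the class has an observer. Errors satisfy $\dot e_2^2+e_1^2\le\dot e_1^2$, and $|e_2|>|e_1|$ unless both vanish. Also $e_2=0$ wherever $e_1=0$. Suppose that $e_1$ vanishes at an endpoint of an open interval but nowhere inside. Then $\dot e_1$ has constant sign there, and integration gives $|e_2|\le|e_1|$, a contradiction. Thus $e_1(t_0)=0$ implies $e=0$.

## 8 Comparison with the literature

The closest result is [2, Thm. 5.1]. Its hypotheses imply the chain condition with a single step. To see this, let $s>0$ and $\zeta\in\ker(s\mathcal E-\mathcal A)$. Extended by zero innovations, $\zeta$ lies in the Wong limit of [2], and the inequalities there give

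$$
\delta Q_L(\Pi_1\zeta)+Q_M(\Pi_2\zeta)\le-c\|\zeta\|^2
$$

with $c>0$ independent of $s$. This yields (C1). By Lemma 3.2, the form is negative definite on $\mathcal L(\emptyset,\{1,2\})$. So $\{1,2\}$ is rigid, also after small changes of $F$ and $\mu$ as in Remark 2.2.

For the observer property alone, Theorem 4.1 is therefore more general, and strictly so by Example 7.1. That example also shows that the rows $F_i$ in (C1) cannot be omitted, in contrast to the rank condition stated in [2, Lem. 3.2]. On the other hand, [2] provides gains and convergence. Our observer is the system copy, which may be overdetermined.

The recent filter design [17] covers incrementally quadratic nonlinearities under a rank condition and sufficient matrix inequalities. It assumes uniqueness of the estimated quantity and shows that this is necessary.

For $p=0$, our results are uniqueness theorems for DAEs. The theorems in [8, 9], and those for Lur'e systems with feedthrough in [11], place conditions on a given nonlinearity. They also treat existence of solutions, which we do not.

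Exact criteria for whole classes of monotone characteristics are classical for static networks [6, 16]. For $0=Ax+f(x)$ with diagonal increasing $f$, Theorem 5.3 reduces to the Sandberg–Willson condition that $\det(A+\Delta)\ne0$ for all positive diagonal $\Delta$. Vidyasagar [18] gave a sufficient condition for well-posedness of interconnections in terms of the cycles of a graph. For time-varying linear DAEs it is well known that pointwise regularity does not imply uniqueness [13]. We are not aware of an earlier necessary and sufficient uniqueness criterion for Lipschitz or monotone classes of arbitrary index.

The matrix $M_0$ in Section 6 is taken from [5], where it is used to prove that boundedness of matrix products is undecidable. Theorem 6.1 concerns a property which is local in time. Its new ingredient is the mechanism (U1)–(U4), which performs infinitely many multiplications in finite time along a smooth solution.

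## 9 Computational aspects

The spaces $\mathcal L(Z,S)$ are computed by linear algebra and involve no unknown gains. For rational matrices and semialgebraic sets $\mathcal D_i$ defined over $\mathbb Q$, rigidity is a first-order sentence over the reals. The chain condition is then decidable by the Tarski–Seidenberg theorem.

For one real Lipschitz and one real monotone nonlinearity the test is explicit. Let $Q_1,Q_2$ be the forms of Remark 2.2. A singleton $\{i\}$ is rigid over $Z$ if and only if $Q_i\le0$ on $\mathcal L(Z,\{i\})$. With $\mathcal L=\mathcal L(\emptyset,\{1,2\})$, the pair $\{1,2\}$ is rigid over $\emptyset$ if and only if both of the following hold:

- $Q_1(v_1)\le0$ whenever $(v_1,0)\in\mathcal L$, and $Q_2(v_2)\le0$ whenever $(0,v_2)\in\mathcal L$;
- $\lambda Q_1+(1-\lambda)Q_2\le0$ on $\mathcal L$ for some $\lambda\in[0,1]$.

The second item says that the forms are never simultaneously positive on $\mathcal L$. This follows by separation, since the joint range of two real quadratic forms is convex [7]. Only three ordered partitions have to be examined, and the only matrix inequality with an unknown has a single scalar variable.
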